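\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hist}{\mathcal{F}}
\newcommand{\Gp}{\bar{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Rate of Convergence for Distributed
Optimization with Uncertain Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the modified subgradient-push algorithm, which minimizes a sum of
convex functions over a directed network that is redrawn at random at every
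step. Rezaeinia and Gharesifard gave a bound on its expected error. We prove
their bound from first principles, after restoring a square without which the
printed statement is false. The proof follows the weight of one node for $n-1$
steps and sums one scalar recursion. It gives smaller constants and covers every
non-increasing step size.
\end{abstract}

\section{Introduction}

Let each node $v_i$ of a network $\V=\{v_1,\ldots,v_n\}$ hold a convex function
$f_i:\real^d\to\real$ that the other nodes do not know. The nodes wish to solve
\begin{equation}\label{eq:problem}
\text{minimize } F(\z)\triangleq\sum_{i=1}^n f_i(\z),\qquad \z\in\real^d,
\end{equation}
by passing messages along directed links that appear at random. For this task,
Rezaeinia, Gharesifard, Linder and Touri~\cite{necsys} modified the
subgradient-push algorithm of Nedi\'c and Olshevsky~\cite{NO} so that a node
stays silent while its weight is small. Rezaeinia and
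Gharesifard~\cite[Theorem~2]{RG} then obtained a rate of convergence in
expectation; a journal version is~\cite{RGL}.

The purpose of this note is to give a simpler proof of that rate. The argument
in~\cite{RG} approximates long products of column-stochastic matrices by
matrices of rank one. It draws on~\cite{necsys,RGLT} for the directed infinite
flow property, for ergodicity coefficients defined through random connectivity
times, and for a tail estimate on these coefficients. It then bounds a double
sum for a scalar perturbed push-sum algorithm, and refers to~\cite{NO} for the
last step. We need none of these results. Some node always has weight at least
one, and we follow that weight along a spanning tree. A single lower bound on
the share reaching each node shows both that the node is not silenced and that
the estimates move closer together.

The tools are standard, and we credit them where they are used. The closest
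predecessor of our Lemma~\ref{lem:flood} is~\cite[Lemma~1]{RG}, quoted there
from~\cite{necsys}, by which a product of $2n-2$ consecutive matrices is
irreducible with probability bounded away from zero.\footnote{Our comparison is
with the argument as presented in~\cite{RG,RGLT}. We have not consulted the full
texts of~\cite{necsys,RGL}, and we claim no priority for the idea of starting
from a node of large weight.} We ask instead for one positive column, which gives
a contraction at once.

\subsection{Mathematical Preliminaries}

We write $[n]=\{1,\ldots,n\}$, use a prime for the transpose, and denote the
Euclidean norm and the $1$-norm by $\|\cdot\|$ and $\|\cdot\|_1$. A non-negative
matrix is row-stochastic (column-stochastic) if all its row (column) sums equal
one. All graphs are directed, have node set $\V$, and have a self-loop at every
node. The union of graphs is formed by taking the union of their edge sets.

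For $\uu_1,\ldots,\uu_n\in\real^d$, let
$\diam\{\uu_i\}_i=\max_{i,j}\|\uu_i-\uu_j\|$; this is also the diameter of their
convex hull. We use the following classical inequality, which goes back to
Markov. If $P$ is row-stochastic and all entries in one of its columns are at
least $\theta\in[0,1)$, then
\begin{equation}\label{eq:markov}
\diam\Big\{\sum_{j}P_{ij}\uu_j\Big\}_i\le(1-\theta)\diam\{\uu_i\}_i .
\end{equation}
Indeed, if that column is the $r$th, then
$\sum_jP_{ij}\uu_j=\theta\uu_r+(1-\theta)\mathbf{c}_i$ with $\mathbf{c}_i$ in the
convex hull, and the common term $\theta\uu_r$ cancels in differences.

\subsection{Push-sum Algorithm}

In the push-sum algorithm of Kempe, Dobra and Gehrke~\cite{KDG}, a node holds a
value and a weight, splits both equally among its out-neighbors, and uses the
ratio of the totals it receives as its estimate. Values and weights evolve by
column-stochastic matrices, but the ratios are well known to evolve by
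row-stochastic ones~\cite{NOR}. Lin and Liu~\cite{LL} use this fact to study
subgradient-push on deterministic graph sequences. Flooding arguments for random
push-sum appear in~\cite{BBTTV}. Aghajan and Touri~\cite{AT} use contraction of
the expected diameter to study optimization with random row-stochastic matrices,
under a connectivity assumption on those matrices. We borrow all three ideas.

\section{Statement of the Problem}

Throughout, $n\ge2$ and the set $Z^*$ of solutions of~\eqref{eq:problem} is
nonempty. Each $f_i$ is $L_i$-Lipschitz, so that its subgradients have norm at
most $L_i$, and we put $L=\sum_iL_i$. The links available at time $t\ge0$ form a
random graph $\Gp(t)$, in which every node knows its own out-degree. We seek a
bound on the expected optimality gap at a running average of each node's
estimates.

\section{Modified Subgradient-Push Algorithm}

In the modified subgradient-push (MSP) algorithm~\cite{necsys,RG}, node $v_i$
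starts with a given vector $\x_i(0)\in\real^d$ and the weight $y_i(0)=1$. Let
$\delta=n^{-2n}$. Node $v_j$ is \emph{silent} at time $t$ if $y_j(t)<\delta$, in
which case it keeps its values and sends nothing. The effective graph $G(t)$ is
thus obtained from $\Gp(t)$ by deleting the edges, other than self-loops, that
leave silent nodes. Let $d_j(t)$ be the out-degree of $v_j$ in $G(t)$, and set
$W_{ij}(t)=1/d_j(t)$ if $(v_j,v_i)$ is an edge of $G(t)$ and $W_{ij}(t)=0$
otherwise. The updates are
\begin{equation}\label{eq:msp}
\begin{aligned}
\w_i(t+1)&=\sum_jW_{ij}(t)\x_j(t), &\qquad
y_i(t+1)&=\sum_jW_{ij}(t)y_j(t),\\
\z_i(t+1)&=\frac{\w_i(t+1)}{y_i(t+1)}, &
\x_i(t+1)&=\w_i(t+1)-\alpha(t+1)\g_i(t+1).
\end{aligned}
\end{equation}
Here $\alpha(1)\ge\alpha(2)\ge\cdots$ are positive deterministic step sizes, and
$\g_i(t)$ is a subgradient of $f_i$ at $\z_i(t)$, chosen without knowledge of
future graphs.

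The matrix $W(t)$ is column-stochastic, its diagonal is positive, and its
positive entries are at least $1/n$. A silent node loses no weight, and any other
node retains weight at least $\delta/n$. By induction,
\begin{equation}\label{eq:weights}
\sum_jy_j(t)=n\quad\text{and}\quad\frac{\delta}{n}\le y_i(t)\le n,
\qquad\text{for all } i\in[n],\ t\ge0 .
\end{equation}

\section{Random Setting and Main Result}

The random model is that of~\cite{RG}.

\begin{assumption}\label{ass}
The graphs $\Gp(0),\Gp(1),\ldots$ are independent and identically distributed,
and the union $H$ of the graphs that have positive probability is strongly
connected.
\end{assumption}

Let $q$ be the smallest positive probability of a graph. Each edge of $H$ then
belongs to $\Gp(t)$ with probability at least $q$. We define
\[
\bar\x(t)=\frac1n\sum_j\x_j(t),\qquad D_0=\diam\{\x_i(0)\}_i,\qquad
K=\frac{n^{n+1}}{q^{n-1}},
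\]
and, for $T\ge1$,
\[
S(T)=\sum_{t=1}^T\alpha(t),\qquad A(T)=\sum_{t=1}^T\alpha(t)^2,\qquad
\tilde\z_i(T)=\frac1{S(T)}\sum_{t=1}^T\alpha(t)\z_i(t).
\]
The vector $\tilde\z_i(T)$ is the running average that is defined recursively
in~\cite{RG}.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $i\in[n]$ and $\z^*\in Z^*$. For every
$T\ge1$, the iterates of~\eqref{eq:msp} satisfy
\begin{equation}\label{eq:general}
\begin{split}
\Ex\big[F(\tilde\z_i(T))-F(\z^*)\big]\le\frac1{S(T)}\bigg[
&\frac{n\|\bar\x(0)-\z^*\|^2}{2}+\frac{L^2}{2n}A(T)\\
&+2KL\alpha(1)D_0+\frac{4n^2KL^2}{\delta}A(T)\bigg].
\end{split}
\end{equation}
In particular, if $\alpha(t)=t^{-\gamma}$ with $\frac12<\gamma<1$, then for every
$t\ge1$,
\begin{equation}\label{eq:RG}
\begin{split}
\Ex\big[F(\tilde\z_i(t+1))-F(\z^*)\big]\le\Gamma\bigg[
&\frac{n\|\bar\x(0)-\z^*\|^2}{2}+\Big(1+\frac1{2\gamma-1}\Big)\frac{L^2}{2n}\\
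&+\frac{60L\sum_j\|\x_j(0)\|_1}{\delta(1-\lambda)}
+\frac{60dL^2}{\delta(1-\lambda)}\Big(1+\frac1{2\gamma-1}\Big)\bigg],
\end{split}
\end{equation}
where, as in~\cite{RG},
\[
\Gamma=\frac{1-\gamma}{(t+2)^{1-\gamma}-1},\qquad
\lambda=\big(1-n^{-4nB/p}\big)^{p/(2nB)},\qquad B=2n-2,\qquad p=q^{2n-2}.
\]
\end{theorem}

\begin{remark}[The first term]
Inequality~\eqref{eq:RG} is~\cite[Theorem~2]{RG}, except that the first term is
printed there with $\|\bar\x(0)-\z^*\|_1$ in place of $\|\bar\x(0)-\z^*\|^2$. The
same misprint occurs in Theorem~2 of the arXiv version of~\cite{NO}. To see that
it must be corrected, take $d=1$, $f_i(z)=|z-R|$ and $\x_i(0)=0$ for all $i$, and
let every $\Gp(t)$ be complete. Then $\z_i(s)=\bar\x(s-1)$ for $s\ge1$, and so
$|\tilde\z_i(t+1)|\le S(t)$. For the instance $R=2S(t)$, the left side
of~\eqref{eq:RG} is at least $nS(t)$, which tends to infinity with $t$. The
printed right side stays bounded, because $\Gamma S(t)\to1$ and the last three
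terms in the bracket depend on neither $R$ nor $t$. The example also shows that
the first term cannot be $o(R^2)$.
\end{remark}

\begin{remark}[Constants and rates]
The constant $K$ is polynomial in $1/q$, whereas $1/(1-\lambda)$ is exponential
in $1/q^{2n-2}$. The bound~\eqref{eq:RG} is of order $t^{-(1-\gamma)}$. For a
fixed horizon $T$, the constant step size $1/\sqrt T$, used in~\cite{LL} for
deterministic graphs, makes~\eqref{eq:general} of order $1/\sqrt T$.
\end{remark}

\section{Convergence Rate Analysis}

The only feature of the network that we need to control is the disagreement
\[
D(t)=\diam\{\z_i(t)\}_i,\qquad t\ge1 .
\]
Each $\z_i(1)$ is a convex combination of the $\x_j(0)$, so $D(1)\le D_0$.

\subsection{The MSP Algorithm as Perturbed Averaging}

For $t\ge s\ge1$, let $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(s,s)=I$. This
matrix is column-stochastic, so its entries lie in $[0,1]$.
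Iterating~\eqref{eq:msp} gives $y_i(t)=\sum_j\Phi_{ij}(t,s)y_j(s)$ and
\[
\w_i(t)=\sum_j\Phi_{ij}(t,s)\,y_j(s)\z_j(s)
-\sum_{\tau=s}^{t-1}\alpha(\tau)\sum_j\Phi_{ij}(t,\tau)\g_j(\tau).
\]
The double sum has norm at most $(t-s)L\alpha(s)$. Dividing by
$y_i(t)\ge\delta/n$, we obtain
\begin{equation}\label{eq:avg}
\z_i(t)=\sum_jP_{ij}(t,s)\z_j(s)+\beps_i(t,s),\qquad
\|\beps_i(t,s)\|\le\frac{n(t-s)L}{\delta}\,\alpha(s),
\end{equation}
where $P(t,s)$ is the row-stochastic matrix (compare~\cite[Lemma~3]{LL}) with
entries
\[
P_{ij}(t,s)=\frac{\Phi_{ij}(t,s)y_j(s)}{y_i(t)} .
\]

\subsection{Convergence of the MSP Algorithm}

Let $\Hist_s$ be the $\sigma$-algebra generated by the variables of the algorithm
up to time $s$. It determines the weights $y_j(s)$ and the disagreement $D(s)$,
and it is independent of the sequence $\Gp(s),\Gp(s+1),\ldots$

\begin{lemma}\label{lem:flood}
Let Assumption~\ref{ass} hold and let $s\ge1$. Conditionally on $\Hist_s$, with
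probability at least $q^{n-1}$, the matrix $P(s+n-1,s)$ has a column whose
entries are all at least $n^{-n}$.
\end{lemma}

\begin{proof}
Condition on $\Hist_s$. The weights sum to $n$ and $H$ is strongly connected. We
can therefore number the nodes so that $y_1(s)\ge1$ and, for each $k\in[n-1]$,
some edge $e_k$ of $H$ leads from $\{v_1,\ldots,v_k\}$ to $v_{k+1}$. With
probability at least $q^{n-1}$, the edge $e_k$ belongs to $\Gp(s+k-1)$ for every
$k\in[n-1]$. Suppose that this happens, and let
\[
m_i(k)=\Phi_{i1}(s+k,s)\,y_1(s)\le y_i(s+k)
\]
be the part of the weight of $v_i$ at time $s+k$ that was at $v_1$ at time $s$.
We claim that, for $0\le k\le n-1$,
\[
m_i(k)\ge n^{-k}\qquad\text{for all } i\le k+1 .
\]
For $k=0$ this says that $y_1(s)\ge1$. If the claim holds for $k-1$, then
$v_1,\ldots,v_k$ have weight at least $n^{-(k-1)}\ge\delta$ at time $s+k-1$. None
of them is silent, so $e_k$ belongs to $G(s+k-1)$. In this graph, each $v_i$ with
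$i\le k+1$ has an in-neighbor $v_j$ with $j\le k$, through its self-loop or
through $e_k$. Hence $m_i(k)\ge W_{ij}(s+k-1)\,m_j(k-1)\ge n^{-k}$, which proves
the claim. Taking $k=n-1$ and using~\eqref{eq:weights}, we get
$P_{i1}(s+n-1,s)=m_i(n-1)/y_i(s+n-1)\ge n^{-n}$ for all $i$.
\end{proof}

This gives a recursion for the expected disagreement, which we sum without
solving it.

\begin{lemma}\label{lem:sum}
Let Assumption~\ref{ass} hold and let $C=2n^2L/\delta$. For every $T\ge1$,
\[
\sum_{t=1}^T\alpha(t)\,\Ex[D(t)]\le K\big(\alpha(1)D_0+CA(T)\big).
\]
\end{lemma}

\begin{proof}
Put $a_t=\alpha(t)\Ex[D(t)]$ and $\eta=q^{n-1}n^{-n}=n/K$. By~\eqref{eq:avg},
and~\eqref{eq:markov} with $\theta=0$,
\begin{equation}\label{eq:drift}
D(t)\le D(s)+C\alpha(s),\qquad 1\le s\le t\le s+n-1 .
\end{equation}
In particular, every $a_t$ is finite, and $a_t\le\alpha(1)D_0+C\alpha(1)^2$ for
$t\le n-1$.

Now let $t=s+n-1$. On the event in Lemma~\ref{lem:flood} we may take
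$\theta=n^{-n}$, which replaces $D(s)$ in~\eqref{eq:drift} by $(1-n^{-n})D(s)$.
Thus $\Ex[D(s+n-1)\mid\Hist_s]\le(1-\eta)D(s)+C\alpha(s)$. Taking expectations
and using $\alpha(s+n-1)\le\alpha(s)$, we get
\[
a_{s+n-1}\le(1-\eta)a_s+C\alpha(s)^2,\qquad s\ge1 .
\]
We sum this over $s\in[T]$ and add the first $n-1$ terms:
\[
\sum_{t=1}^Ta_t\le\sum_{t=1}^{T+n-1}a_t
\le(n-1)\big(\alpha(1)D_0+C\alpha(1)^2\big)+(1-\eta)\sum_{t=1}^Ta_t+CA(T).
\]
Since $\alpha(1)^2\le A(T)$, it follows that
$\eta\sum_{t=1}^Ta_t\le n\big(\alpha(1)D_0+CA(T)\big)$.
\end{proof}

What remains is the usual subgradient estimate for the network average, as
in~\cite{NO,LL}, and a comparison of constants.

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $t\ge1$. Column-stochasticity gives $\sum_j\w_j(t)=\sum_j\x_j(t-1)$, and
therefore
\begin{equation}\label{eq:mean}
\bar\x(t-1)=\sum_j\frac{y_j(t)}{n}\z_j(t),\qquad
\bar\x(t)=\bar\x(t-1)-\frac{\alpha(t)}{n}\sum_j\g_j(t).
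\end{equation}
By the first identity, $\bar\x(t-1)$ lies in the convex hull of the $\z_j(t)$,
and so within distance $D(t)$ of each of them. The subgradient inequality and the
Lipschitz property then give
\begin{align*}
\g_j(t)'\big(\bar\x(t-1)-\z^*\big)
&\ge f_j(\z_j(t))-f_j(\z^*)-L_jD(t)\\
&\ge f_j(\z_i(t))-f_j(\z^*)-2L_jD(t).
\end{align*}
Summing over $j$ and using the second identity in~\eqref{eq:mean}, we find
\[
\|\bar\x(t)-\z^*\|^2\le\|\bar\x(t-1)-\z^*\|^2
-\frac{2\alpha(t)}{n}\big(F(\z_i(t))-F(\z^*)-2LD(t)\big)
+\frac{\alpha(t)^2L^2}{n^2}.
\]
We sum over $t\in[T]$, multiply by $n/2$, and use the convexity of $F$ to obtain
\[
S(T)\big(F(\tilde\z_i(T))-F(\z^*)\big)
\le\frac{n\|\bar\x(0)-\z^*\|^2}{2}+\frac{L^2}{2n}A(T)
+2L\sum_{t=1}^T\alpha(t)D(t).
\]
Taking expectations and applying Lemma~\ref{lem:sum} proves~\eqref{eq:general}.

For~\eqref{eq:RG}, take $\alpha(s)=s^{-\gamma}$ and $T=t+1$. Then $\alpha(1)=1$,
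$D_0\le\sum_j\|\x_j(0)\|_1$, and
\[
S(t+1)\ge\int_1^{t+2}\frac{du}{u^{\gamma}}=\frac1\Gamma,\qquad
A(t+1)\le1+\int_1^\infty\frac{du}{u^{2\gamma}}=1+\frac1{2\gamma-1}.
\]
Since $p/(2nB)\le1$, we have $\lambda\ge1-n^{-4nB/p}$. Using $n,B\ge2$,
$p\le q^{n-1}\le1$ and $2^{1/p}\ge1/p$, we conclude that
\[
\frac1{1-\lambda}\ge n^{8n/p}\ge n^{7n}\,2^{1/p}\ge\frac{n^{n+3}}{q^{n-1}}=n^2K .
\]
As $\delta\le1\le d$, each of the four terms in~\eqref{eq:general} is at most the
corresponding term in~\eqref{eq:RG}.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AT}
A.~Aghajan and B.~Touri.
Distributed optimization over dependent random networks.
arXiv:2010.01956, 2020.

\bibitem{BBTTV}
F.~B\'en\'ezit, V.~Blondel, P.~Thiran, J.~Tsitsiklis, and M.~Vetterli.
Weighted gossip: Distributed averaging using non-doubly stochastic matrices.
In \emph{IEEE International Symposium on Information Theory}, pages 1753--1757,
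2010.

\bibitem{KDG}
D.~Kempe, A.~Dobra, and J.~Gehrke.
Gossip-based computation of aggregate information.
In \emph{IEEE Symposium on Foundations of Computer Science}, pages 482--491, 2003.

\bibitem{LL}
Y.~Lin and J.~Liu.
Subgradient-push is of the optimal convergence rate.
arXiv:2203.16623, 2022.

\bibitem{NO}
A.~Nedi\'c and A.~Olshevsky.
Distributed optimization over time-varying directed graphs.
\emph{IEEE Transactions on Automatic Control}, 60(3):601--615, 2015.
arXiv:1303.2289.

\bibitem{NOR}
A.~Nedi\'c, A.~Olshevsky, and M.~G. Rabbat.
Network topology and communication-computation tradeoffs in decentralized
optimization. arXiv:1709.08765, 2017.

\bibitem{RG}
P.~Rezaeinia and B.~Gharesifard.
Rate of convergence for distributed optimization with uncertain communications.
arXiv:2003.10342, 2020.

\bibitem{RGL}
P.~Rezaeinia, B.~Gharesifard, and T.~Linder.
Distributed optimization with uncertain communications.
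\emph{IEEE Transactions on Automatic Control}, pages 2746--2753, 2025.
doi:10.1109/TAC.2024.3495456.

\bibitem{RGLT}
P.~Rezaeinia, B.~Gharesifard, T.~Linder, and B.~Touri.
Push-sum on random graphs.
arXiv:1708.00915, 2017.

\bibitem{necsys}
P.~Rezaeinia, B.~Gharesifard, T.~Linder, and B.~Touri.
Contribution to the IFAC Workshop on Distributed Estimation and Control in
Networked Systems (NecSys), 2018, as cited in~\cite{RG}.

\end{thebibliography}

\end{document}
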